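# LLM-as-Judge: What Will a Budget Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules that allocate LLM-judge queries across $K$ prompt-response pairs can be evaluated by storing $N$ ratings per pair and replaying them at a larger budget $B$. We ask how large this pool must be before *any* method can forecast a rule's worst-case estimation error. The answer depends sharply on the rule.

For uniform allocation, and for every mixture with variance-proportional allocation that keeps a fixed uniform share, $N\asymp(\log K)/v$ is necessary and sufficient, where $v$ is the average score variance. One such pool serves all large budgets. For the adaptive rule ROBIN-HOOD with a warm-up proportional to the budget, the minimax forecast error is of order $\sqrt{(\log K)/N}$, up to a remainder that does not depend on $N$. For the variance oracle ROBIN, forecasting can remain impossible until the pool holds a constant fraction of $B$ ratings.

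As a special case, the law of the maximum of $K$ independent bounded sample means can be estimated when $\log K=o(N)$. The classical guarantee for bootstrap calibration requires $\log K=o(\sqrt N)$.

## 1 Introduction

Consider a team that must score 1,000 responses with a stochastic LLM judge. It holds 30 ratings of each response and may buy 100,000 more. Before paying, it would like to know the probability that every score will end up within a given tolerance, and whether adaptive allocation is worth deploying.

Saha, Wagde and Kveton (2026) formulated the underlying allocation problem. They proposed ROBIN, which allocates in proportion to known variances, and ROBIN-HOOD, which learns the variances. Their experiments store 30 ratings per pair and resample them to simulate 50 or 100 queries per pair. Such a *replay* measures a rule on the stored ratings. As a statement about the judge itself, it is a forecast.

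This forecast is delicate. The worst of $K$ errors is governed by tail probabilities of size about $1/K$, and these change by a constant factor when a variance changes by a fraction $1/\log K$. Learning one variance that accurately takes about $\log^2K$ ratings. We show that a forecaster can do without this accuracy.

**Informal Problem Statement.** Given $N$ ratings of each pair, an allocation rule, a budget $B$ and a tolerance $t$, estimate the probability that a fresh run gets all $K$ scores within $t$. How large must $N$ be?

**Contributions.**

- **(C1). Problem Formulation.** We pose forecasting as an estimation problem for arbitrary bounded score laws, which may be discrete or deterministic (Sec. 2).
- **(C2). Uniform and Mixed Allocation.** Our forecaster SCOUT needs $O((\log K)/v)$ ratings per pair, and this order is necessary. For fixed $v$ and $B/K$ up to a power of $K$, no larger pool improves its worst-case accuracy by more than a constant factor (Thms. 4 and 7).
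- **(C3). ROBIN-HOOD.** With a proportional warm-up, the minimax forecast error is of order $\sqrt{(\log K)/N}$, up to an explicit remainder (Thm. 8).
- **(C4). ROBIN.** If $B/K\le K^{1/4}$, a pool of $B/48$ ratings cannot distinguish a worst-case error below $1/3$ from one above $0.9$ (Thm. 10).

**Related Work.** Allocation for estimating many means is studied by Antos et al. (2010), Carpentier et al. (2011) and Aznag et al. (2025), and for several judges by Lee et al. (2026). These works bound a rule's error in terms of the unknown instance. We estimate the law of that error from data.

The closest results concern the bootstrap. For $K$ independent $t$-statistics with bounded noise, Fan, Hall and Yao (2007) justify bootstrap calibration when $\log K=o(\sqrt N)$. Chernozhukov et al. (2013), Deng and Zhang (2020) and Koike (2024) allow dependence and need higher powers of $\log K$. A recent preprint (arXiv:2612.50355) estimates Edgeworth corrections for the maximum from pooled moments. With uniform allocation, $B=NK$ and fixed $v$, our Thm. 4 reaches $\log K=o(N)$ for independent coordinates with different, unknown laws.

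Several of our tools are borrowed. The tail formula in Lem. 2 is classical (Bahadur and Ranga Rao, 1960; Talagrand, 1995). The sample-split Taylor estimator is that of Koltchinskii and Li (2023), run here at degree $\log K$. Sec. 5 uses a Wasserstein rate found for binomial populations by Vinayak et al. (2019), and a random-index argument in the style of Anscombe (1952). Lower bounds by moment matching follow Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016).

## 2 Problem Setup

**Notation.** We write $L=\log K$ and $m=B/K$, with $m\ge2$ an integer. The standard normal upper tail is $\bar\Phi$, and $W_1$ is the Wasserstein distance. Positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $\alpha,\beta,v_0$ introduced below.

**Problem Setting.** Pair $i\in[K]$, or arm $i$, returns independent scores from a law on $[0,1]$ with mean $s_i$ and variance $\sigma_i^2$. Let $v=\frac1K\sum_i\sigma_i^2>0$. A rule spends $B$ queries, $n_i$ of them on arm $i$, and reports the sample means $\hat s_i$. Its worst-case error is $\mathrm{WCE}=\max_i|\hat s_i-s_i|$.

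**Allocation Rules.** For $\alpha\in[0,1]$, the rule $\mathcal R_\alpha$ pulls each arm once and then repeatedly pulls an arm maximizing $w_i/n_i$, with ties broken by index. Here
$$w_i=1-\alpha+\alpha\sigma_i^2/v .$$
Thus $\mathcal R_0$ is uniform allocation and $\mathcal R_1$ is ROBIN run with the true variances.

ROBIN-HOOD has parameters $\delta\in(0,1]$ and $t_0>4\ell$, where $\ell=\log(4KB/\delta)$. It pulls each arm $t_0$ times and then repeatedly pulls an arm maximizing $U_i(n_i)$, where
$$U_i(k)=\frac{\hat\sigma_i^2(k)}{k\,(1-2\sqrt{\ell/k})}$$
and $\hat\sigma_i^2(k)$ is the empirical variance of the arm's first $k$ scores.

### 2.1 Objective and Performance Metric

**Definition (Forecast Error).** Fix a rule and a budget, and let $F(t)=\mathbb P(\mathrm{WCE}\le t)$. A *pool* consists of $N$ independent ratings of each arm. A *forecaster* maps the pool and $t$ to $\hat F(t)\in[0,1]$. Its error is
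$$\mathrm{FE}=\sup_{t>0}\ \mathbb E\,|\hat F(t)-F(t)| .$$

The forecaster knows $K$, $B$ and the rule's parameters, but nothing about the score laws. In upper bounds we discard up to three ratings per arm so that $4$ divides $N$.

## 3 Warm-Up: Forecasting with Known Score Laws

We first replace $F$ by a formula that depends smoothly on the score laws.

**Lemma 1 (Allocation Profile).** Under $\mathcal R_\alpha$, $(m-1)w_i\le n_i\le mw_i+1$.

For a score $X$ with mean $s$ and variance $\sigma^2$, let $I(t)=\sup_\lambda\{\lambda t-\log\mathbb Ee^{\lambda(X-s)}\}$. Define also
$$\Psi(x)=e^{x^2/2}\bar\Phi(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xy-y^2/2}\,dy .$$
This function is entire, and $|\Psi(x)|\le\frac12$ when $\operatorname{Re}x\ge0$. For real $x\ge0$ we have $\Psi(x)\asymp(1+x)^{-1}$ and $|\Psi'(x)|\le C(1+x)^{-2}$.

**Lemma 2 (Tail of One Arm).** Let $0<t\le\sigma^2/10$, and let $\bar X_k$ be a mean of $k$ scores. For either sign,
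$$\frac{t^2}{2(\sigma^2+t)}\le I(\pm t)\le\frac{t^2}{2(\sigma^2-t)},\qquad \mathbb P\big(\pm(\bar X_k-s)>t\big)=e^{-kI(\pm t)}\Big[\Psi\Big(\frac{t\sqrt k}{\sigma}\Big)+O\Big(\frac1{\sigma\sqrt k}\Big)\Big].$$

Fix $\alpha<1$ and set $\rho=10^{-5}$, $\kappa=(1-\alpha)/80$ and $u_*=\max\{\kappa v,4t/\rho\}$. Call $S\subseteq[K]$ *admissible* if
$$\{i:\sigma_i^2\ge2u_*\}\subseteq S\subseteq\{i:\sigma_i^2\ge u_*/2\}.$$
Given a proxy $v'>0$ for $v$, define for $i\in S$
$$\nu_i=m\Big(1-\alpha+\frac{\alpha\sigma_i^2}{v'}\Big),\qquad g_i=\Psi\Big(\frac{t\sqrt{\nu_i}}{\sigma_i}\Big)\big(e^{-\nu_iI_i(t)}+e^{-\nu_iI_i(-t)}\big)\in[0,1].\tag{1}$$

**Theorem 3 (Forecast with Known Laws).** Let $\alpha<1$, $v\ge K^{-1/2}$ and $t>0$. For every admissible $S$, the rule $\mathcal R_\alpha$ satisfies
$$\Big|F(t)-\prod_{i\in S}(1-g_i)\Big|\le C\Big(\sqrt{\frac L{mv}}+L\Big|\frac{v'}v-1\Big|+\frac1K\Big).$$

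*Proof Sketch.* The counts are deterministic, so $F$ is a product over arms. Lem. 2 approximates the tail of each arm in $S$ with small relative error. The other arms matter only at tolerances where $F$ is already negligible. Full proofs for this section are in App. A. ∎

## 4 Main Algorithm: Forecasting from a Logarithmic Pool

A pool of order $L/v$ determines each variance only up to a constant relative error. We therefore construct estimates of the $g_i$ that may be noisy but are almost unbiased, and let the noise cancel across arms.

### 4.1 SCOUT: Algorithm Description

SCOUT (Saddlepoint COrrected by Unbiased Taylor terms) writes $g_i$ as a holomorphic function of a vector of expectations. Given pilot estimates $a,u$ of an arm's mean and variance, define
$$\phi(x)=\Big(\frac{x-a}{\sqrt u},\ \frac{(x-a)^2}u-1,\ \frac{\rho(x-a)^3}u,\ \frac{\rho^2(x-a)^4}u,\dots\Big)\in\ell^1 .$$
For complex $z\in\ell^1$ with $\|z\|<1/100$, and $|\lambda|\le\rho$, put
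$$E_z(\lambda)=1+\sqrt u\,z_1\lambda+\frac{u(1+z_2)\lambda^2}2+u\sum_{k\ge3}\frac{\rho^{2-k}z_k\lambda^k}{k!},\qquad\psi_z(\lambda)=\log E_z(\lambda)-\sqrt u\,z_1\lambda .$$
Let $\lambda_\pm$ solve $\psi_z'(\lambda)=\pm t$ in the disc $|\lambda|<2t/u$. Define $G(z)$ by formula (1), with $u(1+z_2-z_1^2)$ in place of $\sigma_i^2$ and $\pm t\lambda_\pm-\psi_z(\lambda_\pm)$ in place of $I_i(\pm t)$.

For any holomorphic $G$ and i.i.d. vectors $Z_1,\dots,Z_n$, the *Taylor estimator of degree $J\le n$* is
$$\hat G=G(0)+\sum_{j=1}^J\frac1{j!}D^jG(0)[Y_{j,1},\dots,Y_{j,j}].\tag{2}$$
Here $Y_{j,1},\dots,Y_{j,j}$ are the means of $j$ disjoint blocks of $\lfloor n/j\rfloor$ vectors.

> **Algorithm 1: SCOUT**
>
> **Input:** pool, budget $B$, $\alpha<1$, tolerance $t$.
> 1. On the first half of each arm's ratings, compute the mean $a_i$ and the average $u_i$ of $(X-X')^2/2$ over $N/4$ disjoint pairs.
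> 2. Set $v'=\frac1K\sum_iu_i$ and $S=\{i:u_i\ge\max\{\kappa v',4t/\rho\}\}$.
> 3. For $i\in S$, build $\phi$ and $G$ from $(a_i,u_i,v')$. Compute $\hat g_i$ by (2) with $J=\lceil L\rceil$, using the vectors $\phi(X)$ of the second half.
>
> **Output:** $\hat F(t)=\prod_{i\in S}(1-\hat g_i)$, clipped to $[0,1]$.

### 4.2 Performance Analysis of Alg. 1

**Theorem 4 (Performance of SCOUT).** For every $\alpha<1$ there is a constant $C_0$ with the following property. On every instance with $v\ge K^{-1/2}$, if $N\ge C_0L/v$, then at every budget SCOUT forecasts $\mathcal R_\alpha$ with
$$\mathrm{FE}\le C\Big(\sqrt{\frac L{mv}}+\frac{K^{-cv}}{\sqrt{Nv}}+\frac1K\Big).$$

*Proof Sketch.* The key fact is that the tail stays small on a complex ball of constant radius, whatever the budget.

**Lemma 5 (Holomorphic Tail).** Let $u\le1$ and $0<t\le\rho u/4$. Then $G$ is well defined and holomorphic on $\|z\|<1/100$. If $z^*=\mathbb E\phi(X)$ lies in this ball for a score $X$ of arm $i$, then $G(z^*)=g_i$ and $\sup|G|\le\min\{1,Cg_i^{3/4}\}$.

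**Lemma 6 (Taylor Estimator).** Let $G$ be holomorphic with $|G|\le M$ on the ball $\|z\|<r$ of a complex Banach space. Suppose that $z^*=\mathbb EZ_1$ has norm at most $r/20$, that $\mathbb E\|\bar Z_k-z^*\|^2\le\tau^2/k$ for all $k$, and that $2J\tau^2/n\le(r/20)^2$. Then
$$|\mathbb E\hat G-G(z^*)|\le20^{-J}M,\qquad\operatorname{Var}\hat G\le\frac{CM^2\tau^2}{nr^2}.$$

Thus $\hat g_i$ has bias at most $K^{-2}$ and variance at most $Cg_i^{3/2}/(Nv)$. This variance bound may far exceed $g_i^2$, but it is much smaller than $g_i$. At the tolerances that matter, $\sum_ig_i$ is of constant order, so the total variance is small. See App. B for the full proof. ∎

**Theorem 7 (Optimality of SCOUT).** Fix $\alpha<1$. For $0<p\le1/10$, consider instances with binary scores and $v\in[p/2,3p]$.

(a) There is $c_0>0$ such that, if $K\to\infty$, $mp/L\to\infty$ and $N\le c_0L/p$, every forecaster of $\mathcal R_\alpha$ has worst-case error at least $\frac12-o(1)$.

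(b) If $K\ge C$ and $mp\ge CL$, then for every $N$, every forecaster has worst-case error at least $c\sqrt{L/(mp)}$.

The constant forecast $\frac12$ has error at most $\frac12$, so in case (a) the pool is useless. Now fix $p$ and let $CL/p\le m\le K^{cp}$. Once $N\ge CL/p$, Thm. 4 and part (b) show that the minimax error is of order $\sqrt{L/(mp)}$, however large $N$ becomes.

## 5 Forecasting ROBIN-HOOD and ROBIN

We take a warm-up $t_0=\beta m$ with $\beta\in(0,1)$ fixed. In the main experiments of Saha et al., the warm-up uses about 20% or 40% of the budget.

### 5.1 SCOUT-HOOD: Algorithm Description

For a probability measure $\mu$ on $[0,\frac14]$, let $\theta=\theta(\mu)\ge0$ be the unique solution of
$$\int(y-\theta)_+\,d\mu(y)=b\,\theta,\qquad b=1/\beta-1 .\tag{3}$$
When $\mu$ is the empirical distribution of the variances, we will show that ROBIN-HOOD gives arm $i$ about $t_0\max\{1,\sigma_i^2/\theta\}$ queries. This suggests the forecast
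$$H_\mu(t)=e^{-\Lambda},\qquad\Lambda=K\int Q(\min\{y,\theta\})\,d\mu(y),\qquad Q(y)=2\bar\Phi\big(t\sqrt{t_0/y}\big),\quad Q(0)=0 .$$

> **Algorithm 2: SCOUT-HOOD**
>
> **Input:** pool, budget $B$, $\beta$, tolerance $t$.
> 1. Compute $u_i$ as in Alg. 1. From disjoint pairs in the second half, form the $N/4$ values $Z=(X-X')^2/2-u_i$.
> 2. For $1\le k\le T=\lfloor\sqrt{NL}/600\rfloor$, apply (2) with $J=\lceil L\rceil$ to $z\mapsto e^{2\pi\mathrm ik(u_i+z)}$. Average over the arms to get $\hat c_k$.
> 3. Choose a probability measure $\hat\mu$ on $[0,\frac14]$ minimizing $\sum_{k\le T}k^{-2}\big|\hat c_k-\int e^{2\pi\mathrm iky}d\hat\mu\big|^2$.
>
> **Output:** $\hat F(t)=H_{\hat\mu}(t)$.

### 5.2 Performance Analysis of Alg. 2

**Theorem 8 (Minimax Rate for ROBIN-HOOD).** Fix $\beta\in(0,1)$ and $v_0\in(0,\frac1{10}]$. Let $N\ge8L$ and $R=(\ell^5/m)^{1/4}+K^{-1/5}$. Then
$$c\sqrt{L/N}-CR\ \le\ \inf_{\hat F}\ \sup_{v\ge v_0}\ \mathrm{FE}\ \le\ C\sqrt{L/N}+CR,$$
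and SCOUT-HOOD attains the upper bound.

*Proof Sketch.* Both bounds pass through the following lemma.

**Lemma 9 (Error Law of ROBIN-HOOD).** Let $\mu$ have mean at least $v_0$.

(a) If $\mu$ is the empirical distribution of the variances, then $\sup_t|F(t)-H_\mu(t)|\le CR$.

(b) For every probability measure $\mu'$ on $[0,\frac14]$, $\sup_t|H_\mu(t)-H_{\mu'}(t)|\le C\,(L\,W_1(\mu,\mu')+1/K)$.

Alg. 2 estimates $\mu$ to within about $1/\sqrt{NL}$ in $W_1$, which gives the upper bound. The lower bound exploits the corner that the warm-up puts into $Q(\min\{y,\theta\})$. Moment matching hides a change of order $1/\sqrt{NL}$ at that corner. See App. C for the full proof. ∎

### 5.3 A Lower Bound for ROBIN

Both positive results rely on every arm receiving a fixed fraction of $m$. ROBIN has no such floor.

**Theorem 10 (ROBIN Cannot Be Extrapolated).** Let $K\to\infty$ with $m\le K^{1/4}$, $2\sqrt{L/m}\le\varepsilon\le\frac13$ and $N\le\varepsilon m/16$. There are two priors on binary instances with $v\ge\frac18$ whose pools are at total variation distance $o(1)$. With probability $1-o(1)$, ROBIN has $\mathrm{WCE}\le\varepsilon$ under the first and $\mathrm{WCE}>0.9$ under the second. In particular, every forecaster has worst-case error at least $\frac12-o(1)$.

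**Remark (Variances and Sub-Gaussian Parameters).** This does not contradict the guarantee of Saha et al., which assumes that ROBIN's inputs are sub-Gaussian parameters. The oracle in their experiments uses variances, and for a judge that rarely dissents the two differ greatly.

## 6 A Worked Example

We ran no experiments, but the effect behind Thm. 10 can be checked by hand at the sizes used by Saha et al. Take $K=1000$, $N=30$ and $B=50{,}000$. Let 500 arms be Bernoulli$(1/2)$ and 500 be Bernoulli$(1/400)$.

**The True Error.** Since $v\ge1/8$, Lem. 1 shows that ROBIN queries each arm of the second kind exactly once. Hence $\mathbb P(\mathrm{WCE}>0.9)\ge1-(399/400)^{500}>0.71$.

**The Replayed Error.** An arm whose stored ratings all agree has no error in replay. Any other arm has empirical variance at least $29/900$, so by Lem. 1 it gets at least 7 queries. By Hoeffding's inequality, replay gives $\mathbb P(\mathrm{WCE}>0.9)\le2000e^{-14\cdot0.81}<0.03$ for *every* possible pool.

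This instance is constructed, and we make no claim about the data of Saha et al.

## 7 Conclusions

The pool needed to forecast an allocation rule depends on the rule's shape. A mixture with a fixed uniform share needs order $\log K$ ratings per pair. A hard warm-up leads to the rate $\sqrt{(\log K)/N}$. The variance oracle can require a pool comparable to the budget.

**Future Directions.** Our constants are large, so SCOUT is not a practical recipe at $N=30$. We have not determined the sharp constant in the threshold $(\log K)/v$. Thm. 8 does not cover a warm-up that is a vanishing fraction of the budget, and we do not claim that its remainder is optimal.

---

# Supplementary Material

An upper bound on a difference of probabilities is trivial unless it is small. In proving such a bound, we therefore assume that each of its terms is below a small constant, and in particular that $K$ is large. For a deterministic allocation we write $q_i=\mathbb P(|\hat s_i-s_i|>t)$, so that $F(t)=\prod_i(1-q_i)$. Bernstein's inequality gives
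$$q_i\le2\exp\big(-n_it^2/(2\sigma_i^2+t)\big).\tag{4}$$

## A Appendix for Sec. 3

### A.1 Proof of Lem. 1

Let $\omega$ be the final value of $\max_iw_i/n_i$. Then $n_i\ge w_i/\omega$. The maximum never increases during the run, so an arm with $n_i\ge2$ had $w_i/(n_i-1)\ge\omega$ at its last pull. Hence $n_i\le w_i/\omega+1$ for all $i$. Summing both bounds and using $\sum_iw_i=K$ gives $m-1\le1/\omega\le m$. ∎

### A.2 Proof of Lem. 2

Let $\psi(\lambda)=\log\mathbb Ee^{\lambda(X-s)}$. Every exponential tilt of $X$ lives on $[0,1]$, so $|\psi'''|\le\psi''$. Integrating gives $|\psi''-\sigma^2|\le|\psi'|$. Hence $\psi'$ takes every value $y\in[-t,t]$, and $|1/I''(y)-\sigma^2|\le t$ there. Since $I(0)=I'(0)=0$, the bounds on $I$ follow.

For the upper tail, tilt by $\lambda=I'(t)$, and let $T$ be the sum of the $k$ scores, standardized under the tilt. Then
$$\mathbb P(\bar X_k-s>t)=e^{-kI(t)}\,\mathbb E_\lambda\big[e^{-yT}\mathbf 1(T>0)\big],\qquad y=\lambda\sqrt{k\psi''(\lambda)} .$$
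The third absolute central moment of a tilted score is at most its variance, and the integrand has total variation 2. The Berry–Esseen theorem therefore shows that the expectation is $\Psi(y)+O(1/(\sigma\sqrt k))$.

With $x=t\sqrt k/\sigma$, we have $y/x=1+O(t/\sigma^2)$, $y\asymp x$ and $t/\sigma^2=x/(\sigma\sqrt k)$. The bound on $\Psi'$ gives $|\Psi(y)-\Psi(x)|\le C/(\sigma\sqrt k)$. For the lower tail, replace $X$ by $1-X$. ∎

### A.3 Perturbing a Product

**Lemma 11.** Let $p_i\in[0,1]$ for $i\in[K]$, and let $P=\sum_ip_i$, $\epsilon\le\frac14$ and $K\gamma\le1$. Let $p_i'$ be independent real random variables with $|\mathbb Ep_i'-p_i|\le\epsilon p_i+\gamma$ and $\operatorname{Var}p_i'\le\epsilon^2p_i$. Then
$$\mathbb E\Big|\prod_i(1-p_i')-\prod_i(1-p_i)\Big|\le C(\epsilon+K\gamma)e^{-P/8}.$$

*Proof.* Put $A_i=1-\mathbb Ep_i'$, so that $|A_i|\le1-\frac34p_i+\gamma$. Each of $1-p_i$, $|A_i|$ and $A_i^2+\operatorname{Var}p_i'$ is at most $e^{-p_i/2+3\gamma}$. Replacing one factor at a time gives
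$$\Big|\prod_iA_i-\prod_i(1-p_i)\Big|\le Ce^{-P/2}(\epsilon P+K\gamma),$$
$$\operatorname{Var}\prod_i(1-p_i')=\prod_i(A_i^2+\operatorname{Var}p_i')-\prod_iA_i^2\le Ce^{-P/2}\epsilon^2P .$$
Add the first bound to the square root of the second. ∎

### A.4 Proof of Thm. 3

Let $\eta=|v'/v-1|$, $t_*=\sqrt{vL/(4m)}$ and $x_i=t\sqrt{\nu_i}/\sigma_i$. Lem. 2 applies to every $i\in S$.

**Step 1: the size of the $g_i$.** Whenever $\eta\le\frac12$ and $mv\ge CL$,
$$t\ge t_*\ \Longrightarrow\ \max_{i\in S}g_i\le K^{-(1-\alpha)v/3},\qquad t<t_*\ \Longrightarrow\ \sum_{i\in S}g_i\ge K^{1/6}.\tag{5}$$
The first claim follows from $\nu_i\ge(1-\alpha)m$, $\sigma_i^2\le\frac14$ and $I_i(\pm t)\ge t^2/(2.2\sigma_i^2)$.

For the second, $t<t_*$ implies $u_*=\kappa v$. Since all variances are at most $\frac14$, at least $2Kv\ge\sqrt K$ arms have $\sigma_i^2\ge v/2$. These arms lie in $S$ and satisfy $x_i^2\le2mt_*^2/v=L/2$. Each therefore has $g_i\ge cL^{-1/2}e^{-L/3.6}\ge K^{-1/3}$.

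**Step 2: arms in $S$.** Put $\epsilon=\sqrt{L/(mv)}+\eta L$. We claim that
$$|q_i-g_i|\le C\epsilon g_i+2K^{-2}.\tag{6}$$
By Lem. 1, $n_i/\nu_i=1+O(\eta+1/m)$. If $x_i^2\ge6L$, then Chernoff's bound and Lem. 2 show that $q_i$ and $g_i$ are both at most $2e^{-0.4x_i^2}\le2K^{-2}$.

If $x_i^2<6L$, replacing $n_i$ by $\nu_i$ in Lem. 2 changes each exponent by $O(\epsilon)$ and changes $\Psi$ by a factor $1+O(\epsilon)$. The remainder in that lemma is at most $C/\sqrt{mv}\le C\epsilon\Psi(x_i)$. This proves (6).

**Step 3: conclusion.** If $t<t_*$, then (5) and (6) show that both $F(t)$ and $\prod_{i\in S}(1-g_i)$ are at most $1/K$.

If $t\ge t_*$ and $i\notin S$, then $2\sigma_i^2+t\le5u_*$ and $n_i\ge(1-\alpha)m/2$. The exponent in (4) is at least
$$\min\Big\{\frac{(1-\alpha)L}{40\kappa},\ c\sqrt{mvL}\Big\}\ge2L,$$
so $q_i\le2K^{-2}$. Apply Lem. 11 with $p_i'=q_i$, taking $p_i=g_i$ on $S$ and $p_i=0$ elsewhere. ∎

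## B Appendix for Sec. 4

### B.1 Proof of Lem. 5

Let $r=1/100$, $\|z\|<r$ and $|\lambda|\le\rho$. The series for $E_z$ gives
$$\big|E_z(\lambda)-1-\sqrt uz_1\lambda-u\lambda^2/2\big|\le ru|\lambda|^2/2,\qquad|E_z(\lambda)-1|\le2r\sqrt u|\lambda| .$$
Since $|\log(1+y)-y|\le|y|^2$ for $|y|\le\frac12$, we obtain $|\psi_z(\lambda)-u\lambda^2/2|\le ru|\lambda|^2$. Cauchy's estimate on a disc of radius $|\lambda|$ then yields
$$|\psi_z'(\lambda)-u\lambda|\le4ru|\lambda|\qquad(|\lambda|\le\rho/2).$$

On the circle $|\lambda|=2t/u\le\rho/2$, the right side equals $8rt<t\le|u\lambda\mp t|$. By Rouché's theorem, $\psi_z'=\pm t$ has exactly one root $\lambda_\pm$ inside the circle. The root is simple, so it is holomorphic in $z$ by the implicit function theorem. It satisfies $|u\lambda_\pm\mp t|\le8rt$. Now
$$\pm t\lambda_\pm-\psi_z(\lambda_\pm)=\frac{t^2}{2u}-\frac{(u\lambda_\pm\mp t)^2}{2u}-\Big(\psi_z(\lambda_\pm)-\frac{u\lambda_\pm^2}2\Big),$$
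which equals $t^2/(2u)$ up to a relative error of at most $64r^2+8r=0.0864$.

The variance $u(1+z_2-z_1^2)$ and the count $\nu(z)$ are within relative error $r$ of their values at $z=0$. Put $x_0^2=t^2\nu(0)/u$. Both exponents in $G$ are then within $0.05x_0^2$ of $-x_0^2/2$. With principal square roots, the argument of $\Psi$ has positive real part. Thus $G$ is holomorphic and
$$|G(z)|\le e^{-0.45x_0^2}.$$

For real $z$, uniqueness forces $\lambda_\pm$ to be real. So $G$ is real there, and
$$G(z)\ge c(1+x_0)^{-1}e^{-0.55x_0^2}\ge ce^{-0.6x_0^2}.$$
At $z^*=\mathbb E\phi(X)$, we have $\psi_{z^*}(\lambda)=\log\mathbb Ee^{\lambda(X-s_i)}$ and $u(1+z_2^*-z_1^{*2})=\sigma_i^2$. Hence $G(z^*)=g_i$. The last two displays finish the proof, since $0.45/0.6=3/4$. ∎

### B.2 Proof of Lem. 6

The blocks within each term of (2) are independent. So $\mathbb E\hat G$ is the Taylor polynomial of degree $J$ evaluated at $z^*$, and its error is at most $M\sum_{j>J}20^{-j}$.

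Apply Cauchy's formula to $G(\zeta_1y_1+\dots+\zeta_jy_j)$ on the polydisc $|\zeta_l|<r/(j\|y_l\|)$. Since $j^j/j!\le e^j$, this gives
$$\frac1{j!}\big|D^jG(0)[y_1,\dots,y_j]\big|\le M(e/r)^j\prod_l\|y_l\| .$$
Each block has at least $n/(2j)$ elements. So $\|Y_{j,l}-z^*\|$ has root mean square at most $\tau\sqrt{2j/n}\le r/20$, and $\|Y_{j,l}\|$ has root mean square at most $r/10$.

Replace the arguments of the $j$-th term by $z^*$ one at a time. By independence, the standard deviation of that term is at most
$$jM(e/r)^j(r/10)^{j-1}\tau\sqrt{2j/n}.$$
These bounds sum to at most $CM\tau/(r\sqrt n)$. ∎

### B.3 Proof of Thm. 4

**The pilot.** The variable $(X-X')^2/2$ lies in $[0,\frac12]$, has mean $\sigma_i^2$, and has variance at most $\sigma_i^2$. Hence $\mathbb E|v'/v-1|\le C/\sqrt{KNv}$.

By Bernstein's inequality, with probability $1-C/K$, both $|u_i-\sigma_i^2|$ and $|a_i-s_i|$ are at most $C(\sigma_i\sqrt{L/N}+L/N)$ for all $i$. For large $C_0$ this implies
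$$|u_i-\sigma_i^2|\le\rho\max\{\sigma_i^2,\kappa v\},\qquad(a_i-s_i)^2\le\rho^2\max\{\sigma_i^2,\kappa v\}.$$
Condition on a first half of the pool that satisfies these bounds. Then $|v'/v-1|\le2\rho$, and $S$ is admissible.

**One arm.** For $i\in S$, the vector $z^*=\mathbb E\phi(X)$ has $|z_1^*|\le2\rho$, $|z_2^*|\le3\rho$ and $\sum_{k\ge3}|z_k^*|\le2\rho$. So $\|z^*\|\le r/20$ with $r=1/100$.

The standard deviations of the coordinates of $\phi(X)$ sum to at most $C/\sqrt{u_i}$. By Minkowski's inequality we may take $\tau^2=C/v$. For large $C_0$, Lems. 5 and 6 now give
$$|\mathbb E\hat g_i-g_i|\le K^{-2},\qquad\operatorname{Var}\hat g_i\le Cg_i^{3/2}/(Nv).$$

**The product.** The $\hat g_i$ are real and conditionally independent. Apply Lem. 11 with $\epsilon=C\max_ig_i^{1/4}/\sqrt{Nv}$ and $\gamma=K^{-2}$. In either case of (5),
$$\mathbb E\Big|\prod_{i\in S}(1-\hat g_i)-\prod_{i\in S}(1-g_i)\Big|\le C\Big(\frac{K^{-cv}}{\sqrt{Nv}}+\frac1K\Big).$$
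Add the bound of Thm. 3 and average over the first half. The term $L/\sqrt{KNv}$ is absorbed, and the excluded pilots cost at most $C/K$. Clipping cannot increase the error. ∎

### B.4 Proof of Thm. 7

All our lower bounds use Le Cam's argument. Suppose that two priors give pools at total variation distance at most $d$, and that $\mathbb E|F(t)-f_j|\le\xi$ under prior $j\in\{0,1\}$. Then every forecaster has worst-case error at least $\frac12(1-d)|f_0-f_1|-\xi$. If a prior puts a small mass outside the stated class of instances, that mass is subtracted as well.

**Lemma 12.** Let $\pi_0,\pi_1$ be laws on $[0,1]$ supported within $\Delta$ of $p_0\in(0,1)$, with equal moments up to order $D$. Suppose
$$\zeta:=\frac{eN\Delta^2}{Dp_0(1-p_0)}\le\frac12 .$$
Then the corresponding mixtures of $N$ Bernoulli draws are within total variation $\zeta^{D/2}$.

*Proof.* Let $V=p_0(1-p_0)$. The likelihood ratio of parameter $p$ to $p_0$ is $\prod_l(1+(p-p_0)(X_l-p_0)/V)$. Expand it in the orthonormal products of the variables $(X_l-p_0)/\sqrt V$. The squared $L^2$ distance between the two mixed ratios is at most
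$$4\sum_{j>D}\binom Nj(\Delta^2/V)^j\le4\sum_{j>D}\zeta^j\le4\zeta^D .$$
Total variation is at most half the $L^2$ distance. ∎

**Part (a).** Let $\epsilon>0$ be a small constant and $D=\lfloor\epsilon L/3\rfloor$. Take nodes $p_j=p(1+j/D)$ for $0\le j\le D$. Lagrange interpolation gives $f(4p)=\sum_jb_jf(p_j)$ for every polynomial $f$ of degree at most $D$, where
$$\sum_j|b_j|\le\sum_j\frac{(3D)^D}{j!(D-j)!}\le(6e)^D\le K^\epsilon .$$
Put $Z=\sum_jb_j^+=1+\sum_jb_j^-$, and define
$$\pi_0=\frac1Z\sum_jb_j^+\delta_{p_j},\qquad\pi_1=\frac1Z\Big(\delta_{4p}+\sum_jb_j^-\delta_{p_j}\Big).$$
These laws share $D$ moments. The first lives on $[p,2p]$, and the second has mass at least $K^{-\epsilon}$ at $4p$.

Draw the arms' Bernoulli parameters independently from $\pi_0$ or from $\pi_1$. Lem. 12 applies with centre $p$, $\Delta=3p$ and $\zeta\le30Np/D$. For small $c_0$, the distance is at most $K^{-2}$ per arm and $1/K$ in total.

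Write $V(y)=y(1-y)$. Under both priors $v/\bar v\to1$ in probability, with the same $\bar v=\int V\,d\pi_0\in[0.9p,2p]$. Let
$$h(y)=\frac{V(y)}{1-\alpha+\alpha V(y)/\bar v}.$$
This function increases on $[p,4p]$. Since $\alpha<1$ and $V(4p)\ge1.5V(2p)$, we have $h(4p)\ge(1+c)h(2p)$. Choose $\epsilon$ so that $(1-3\epsilon)(1+c)\ge1+\epsilon$, and take $t^2=2(1+\epsilon)Lh(2p)/m$.

By Lems. 1 and 2, an arm with parameter $y$ has $q_i=\exp(-(1+o(1))mt^2/(2h(y)))$, uniformly in $y\in[p,4p]$. Under $\pi_0$, every $q_i\le K^{-1-\epsilon+o(1)}$, so $F(t)\to1$ in probability. Under $\pi_1$, with probability $1-o(1)$ at least $K^{1-\epsilon}/2$ arms have $q_i\ge K^{-1+2\epsilon}$, so $F(t)\to0$ in probability.

**Part (b).** Perturb $p$ slightly to make it irrational, and let all arms be Bernoulli$(p)$. Then $n_i=m$. Let $Y\sim\mathrm{Bin}(m,p)$, let $k$ be the least integer with $\mathbb P(Y>k)\le1/K$, and set $t=k/m-p$. Lem. 2 gives $t\asymp\sqrt{pL/m}$.

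From $k$ onward, successive binomial probabilities have ratio at most $p/(p+t)$. Since $\mathbb P(Y\ge k)>1/K$,
$$K\,\mathbb P(Y=k)\ge\frac t{p+t}\ge c\sqrt{\frac L{mp}} .$$
Also $I''(y)=1/V(p+y)$, so $I(-t)\ge I(t)$. By Lem. 2, the lower tail is then at most $2/K$.

Keep $t$ fixed and let the common parameter tend to $p$. From above, $q_i$ tends to some $q\le3/K$. From below, it tends to $q+\mathbb P(Y=k)$. The lower tail does not jump, because $m(p-t)=2mp-k$ is not an integer.

The two limits of $F(t)$ therefore differ by at least $c\min\{1,K\mathbb P(Y=k)\}$. For every fixed $N$, the pools on the two sides become indistinguishable. ∎

## C Appendix for Sec. 5

### C.1 Proof of Lem. 9

**Preliminaries.** From (3), $\beta v_0\le\theta<\frac14$ and $\mu(\{y>\theta\})\ge4b\theta$. Hence $\Lambda\asymp KQ(\theta)$.

Put $x=t\sqrt{t_0}$, and call $\theta L\le x^2\le8\theta L$ the *window*. We have $H_\mu\le1/K$ at its left end and $H_\mu\ge1-1/K$ at its right end. All functions being compared are nondecreasing in $t$. A bound on the window therefore extends to all $t$ at a cost of $1/K$.

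On the window, $Q'(y)=(2\pi)^{-1/2}xy^{-3/2}e^{-x^2/(2y)}$ increases on $(0,\frac14]$, and
$$Q'\asymp LQ,\qquad0\le Q''\le CLQ'\qquad\text{on }[\theta/2,\tfrac14].\tag{7}$$
Also $|\partial_xQ(y)|\le|\partial_xQ(\theta)|\le C\sqrt L\,Q(\theta)$ for $y\le\theta$. Thus $|\partial_xH_\mu|\le C\sqrt L$ on the window.

**Part (a), Step 1: the counts.** Draw an infinite score sequence for each arm in advance, and let $\eta=C\sqrt{\ell/m}$. By Hoeffding's inequality for the first two moments, with probability at least $1-1/K$,
$$|kU_i(k)-\sigma_i^2|\le\eta\qquad\text{for all }i\text{ and all }t_0\le k\le B .$$
For $\theta'\ge\theta/2$, let $T_i(\theta')=\min\{k\ge t_0:U_i(k)\le\theta'/t_0\}$. On this event,
$$T_i(\theta')=t_0\max\{1,\sigma_i^2/\theta'\}+O(\eta m).$$

By (3), the leading terms sum to $B$ at $\theta'=\theta$. Near $\theta$, their sum decreases in $\theta'$ at rate at least $cB$. So for a large constant $C'$,
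$$\sum_iT_i(\theta+C'\eta)\le B\le\sum_iT_i(\theta-C'\eta).$$
The greedy rule takes no arm beyond $T_i(\theta')$ until every arm $j$ has reached $T_j(\theta')$. Therefore $T_i(\theta+C'\eta)\le n_i\le T_i(\theta-C'\eta)$. This gives
$$|n_i-n_i^\circ|\le C\eta m,\qquad n_i^\circ=\lceil t_0\max\{1,\sigma_i^2/\theta\}\rceil\asymp m .$$

**Step 2: removing adaptivity.** Apply Hoeffding's inequality at $n_i^\circ$, and its maximal form to the $C\eta m$ scores on either side. With probability $1-C/K$, each arm's means at $n_i$ and at $n_i^\circ$ differ by at most $h=C\sqrt{\eta L/m}$. Let $F^\circ$ be the error law of the fixed allocation $(n_i^\circ)$. Then
$$F^\circ(t-h)-C/K\le F(t)\le F^\circ(t+h)+C/K .$$

**Step 3: the fixed allocation.** Work on the window and put $Q_i=Q(\min\{\sigma_i^2,\theta\})\le K^{-1/2}$. If $\sigma_i^2\ge\theta/8$, Lem. 2 gives $q_i=Q_i(1+O(\sqrt{L^3/m}))$. If $\sigma_i^2<\theta/8$, then $Q_i\le K^{-4}$, and (4) gives $q_i\le2K^{-3}$.

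Lem. 11 with $p_i=1-e^{-Q_i}$ and $p_i'=q_i$ yields
$$\sup_t|F^\circ(t)-H_\mu(t)|\le C\big(\sqrt{L^3/m}+K^{-1/2}\big)\le CR .$$
Finally, shifting $t$ by $h$ shifts $x$ by at most $C\sqrt{\eta L}$. It therefore changes $H_\mu$ by at most $CL\sqrt\eta+C/K\le CR$.

**Part (b).** Let $W=W_1(\mu,\mu')$, which we may assume is at most $c/L$. By (3), $|\theta(\mu')-\theta|\le W/b$. By (7), on the window $Q$ is $CLQ(\theta)$-Lipschitz on $[0,\max\{\theta,\theta(\mu')\}]$. Changing both the measure and the level thus changes $\Lambda$ by at most $CKLQ(\theta)W\le CLW\Lambda$. It follows that $e^{-\Lambda}$ changes by at most $CLW$. ∎

### C.2 Proof of Thm. 8

We use three classical approximation results.

- **(J1)** (Jackson.) A 1-periodic, 1-Lipschitz function is uniformly within $C/T$ of a 1-Lipschitz trigonometric polynomial of degree at most $T$.
- **(J2)** (Jackson.) On an interval of length $2\Delta$, a function with an $A$-Lipschitz derivative is uniformly within $CA(\Delta/D)^2$ of a polynomial of degree $D$.
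- **(B)** (Bernstein's theorem and duality; Cai and Low, 2011, Lemma 1.) For even $D$, there are two probability measures on $[-1,1]$ with equal moments up to order $D$ whose integrals of $|y|$ differ by an amount $\asymp1/D$.

**Upper bound.** By Hoeffding's inequality, $|u_i-\sigma_i^2|\le\sqrt{L/N}$ for all $i$ with probability at least $1-2/K$. Condition on such a pilot.

Lem. 6 applies on $\mathbb C$ with $n=N/4$, $\tau=\frac14$, $r=20\sqrt{L/N}$ and $M=e^{2\pi Tr}\le K^{1/4}$. Write $c_k(\mu)=\int e^{2\pi\mathrm iky}d\mu$. Averaging over independent arms gives $\mathbb E|\hat c_k-c_k(\mu)|^2\le CK^{-1/2}$.

Every 1-Lipschitz function on $[0,\frac14]$ has a 1-periodic, 1-Lipschitz extension. By (J1), Parseval's identity and Cauchy–Schwarz,
$$W_1(\hat\mu,\mu)\le\frac CT+C\Big(\sum_{k\le T}k^{-2}|c_k(\hat\mu)-c_k(\mu)|^2\Big)^{1/2}.$$
Since $\hat\mu$ fits $(\hat c_k)$ at least as well as $\mu$ does, $\mathbb EW_1(\hat\mu,\mu)\le C/\sqrt{NL}+CK^{-1/4}$. Lem. 9 completes the upper bound.

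**Lower bound, Step 1: the priors.** Let $\theta_0=\beta/(8-4\beta)$, so that $\frac12(\frac14-\theta_0)=b\theta_0$. Put $D=2\lceil L\rceil$ and $\Delta=c_1\sqrt{L/N}$, with $c_1$ small. By (B), there are laws $\pi_0,\pi_1$ on $[\theta_0-\Delta,\theta_0+\Delta]$ that share $D$ moments and satisfy
$$\gamma:=\int(y-\theta_0)_+\,d(\pi_1-\pi_0)\asymp\Delta/L .$$
Set $a=\frac12\min\{b,1\}$ and
$$\mu_j=w\delta_{1/4}+a\pi_j+(1-w-a)\delta_0,\qquad w=\frac12-\frac{a\int(y-\theta_0)_+d\pi_0}{1/4-\theta_0}\in[0.45,0.5].$$
Then $\theta(\mu_0)=\theta_0$. For $\mu_1$, the left side of (3) exceeds the right side by $a\gamma$ at $\theta_0$. Below $\frac14$, this excess decreases in $\theta$ at rate at least $w+b$. So $\theta_1=\theta(\mu_1)$ satisfies
$$0\le\theta_1-\theta_0\le a\gamma/(w+b).$$

**Step 2: separation.** Let $\Lambda_j$ be the value of $\Lambda$ for $\mu_j$. Choose $t$ in the window of $\mu_0$ with $\Lambda_0=1$, and put $\lambda=Q'(\theta_0)\asymp L/K$.

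By (7), the function $Q(\min\{y,\theta_0\})+\lambda(y-\theta_0)_+$ has a $CL\lambda$-Lipschitz derivative on $[\theta_0-\Delta,\theta_0+\Delta]$. Moment matching and (J2) give
$$\int Q(\min\{y,\theta_0\})\,d(\pi_1-\pi_0)=-\lambda\gamma\,(1+O(\Delta)).$$
Raising the level from $\theta_0$ to $\theta_1$ affects a mass of at most $w+a$. By (7), it increases the integrand by at most $\lambda(\theta_1-\theta_0)(1+O(\Delta))$. Hence, for small $c_1$,
$$\Lambda_1-\Lambda_0\le Ka\lambda\gamma\Big(\frac{w+a}{w+b}-1+O(\Delta)\Big)\le-c\Delta .$$
Thus $H_{\mu_1}(t)-H_{\mu_0}(t)\ge c\Delta$.

**Step 3: indistinguishability.** Draw $y_1,\dots,y_K$ independently from $\mu_j$. Let arm $i$ return $0$ and $1$ with probability $2y_i$ each, and $\frac12$ otherwise. Its variance is $y_i$. The number of its ratings different from $\frac12$ is a sufficient statistic with law $\mathrm{Bin}(N,4y_i)$.

Apply Lem. 12 to the components $\pi_j$, with centre $4\theta_0$ and radius $4\Delta$. For small $c_1$ we have $\zeta\le e^{-2}$, so the pools are within total variation $Ke^{-D}\le1/K$.

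The empirical distribution of the $y_i$ is within $K^{-1/2}$ of $\mu_j$ in expected $W_1$ distance. Also $v\ge\frac1{10}$ except with probability $e^{-cK}$. So Lem. 9 gives $\mathbb E|F(t)-H_{\mu_j}(t)|\le CR$, and Le Cam's argument finishes the proof. ∎

### C.3 Proof of Thm. 10

Let $p=3L/(m\varepsilon)$, which is at most $3\varepsilon/4\le\frac14$. Under both priors, $\lceil K/2\rceil$ arms are Bernoulli$(\frac12)$, so $\frac18\le v\le\frac14$.

**First prior.** All other arms are Bernoulli$(p)$. Every arm has $\sigma_i^2\ge3p/4$, and Lem. 1 gives $n_i\ge2m\sigma_i^2$. At $t=\varepsilon$, the exponent in (4) is at least $\min\{m\varepsilon^2/2,\ m\sigma_i^2\varepsilon\}\ge2L$. Hence $F(\varepsilon)\ge1-2/K$.

**Second prior.** Independently with probability $K^{-2/3}$, change each Bernoulli$(p)$ arm to Bernoulli$(p')$, where $p'=1/(8m)\le p$. With probability $1-o(1)$, at least $K^{1/3}/3$ arms are changed.

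Each changed arm has $mw_i<1$, so ROBIN queries it exactly once. Its error is $1-p'>0.9$ with probability $p'$. Therefore $F(0.9)\le\exp(-K^{1/3}/(24m))\to0$.

**Indistinguishability.** One rating has $\chi^2(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\le4p/3$. For one arm's pool, the $\chi^2$ divergence of the second prior from the first is therefore at most
$$K^{-4/3}e^{4Np/3}\le K^{-4/3+1/4}=K^{-13/12}.$$
Over all arms it is at most $\exp(K^{-1/12})-1\to0$. Le Cam's argument at $t=\varepsilon$ gives the bound on the forecast error. ∎
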